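# Convergence in the Limit of Datalog over Semirings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over a naturally ordered commutative semiring, all datalog programs terminate as soon as the one-atom programs $x=1+cx$ do. Many useful programs do not terminate, and reach their least fixpoint only as a limit. We ask whether convergence in the limit can also be tested on programs with a bounded number of mutually recursive ground atoms, and show that it cannot. For every $n\ge2$ other than $6$, we construct such a semiring on which all programs with fewer than $n$ mutually recursive atoms converge in the limit, while a quadratic program with $n$ atoms has no least fixpoint. We also show that mutual recursion cannot be eliminated over the nonnegative reals. For an odd prime $q$, the number of mutually recursive atoms needed to compute $t^{1/q}$ from $t$ and $1-t$, for all $0<t<1$, is exactly the multiplicative order of $2$ modulo $q$. Both results follow from a characterization of the ordered fields that are closed under least fixpoints of $N$ polynomials with nonnegative coefficients. For fields the exception is real: closure under five equations implies closure under six.

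## 1 Introduction

Recursive queries often compute numbers, such as the length of a path, the count of derivations, or the probability that a process dies out. The language $\mathsf{datalog}^\circ$ of Abo Khamis, Ngo, Pichler, Suciu, and Wang [1] expresses them by reading datalog rules over a semiring. A program denotes the least fixpoint of a system of polynomials, and the naïve algorithm approaches this fixpoint by iteration.

The authors of [1] distinguish five behaviors of the iteration. In three of them every program terminates, and their main theorem shows that a very small test detects termination. On a naturally ordered semiring, all programs terminate iff $x=1+cx$ terminates for every constant $c$. Such semirings are called *stable*. The other two behaviors, which [1] sets aside, differ in whether the supremum of the iterates is always the least fixpoint. This is the relevant notion for probabilities and for bag semantics. It is usually obtained by assuming that the semiring is $\omega$-continuous, a condition on all increasing sequences, including those that no program generates.

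Does convergence in the limit have a small test too? Linear programs are not enough, as the rational numbers show. But one could hope that nonlinear recursion through a single atom is enough. Parikh's theorem removes mutual recursion when addition is idempotent, and elimination theory removes it when subtraction is available.

Our first contribution is a negative answer: no bound on the number of mutually recursive atoms gives a complete test. This holds even if the test programs may have any degree and any number of strata.

Our second contribution concerns expressive power over the ordinary semiring $[0,\infty]$. We determine exactly how much mutual recursion is needed to extract a root, and obtain a hierarchy of provenance series.

Both rest on our third contribution, a description of the ordered fields in which $N$ monotone equations can be solved. It is governed by the numbers $2^k-1$ for $k\le N$.

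### 1.1 Overview of the Results

All semirings in this paper are commutative and naturally ordered. Grounding a program on a database produces a *system* $\mathbf f=(f_1,\dots,f_n)$ of polynomials, with one variable per ground IDB atom. Conversely, every system is the grounding of some program. The *width* of $\mathbf f$ is the size of the largest strongly connected component of its dependency graph. We say that $\mathbf f$ *converges in the limit* if $\bigvee_m\mathbf f^{(m)}(\mathbf 0)$ exists and is a fixpoint. It is then the least one.

**Example 1.1.** Consider the program
$$T(X)\ \text{:-}\ A(X)+B(X)\cdot T(X)\cdot T(X)+\sum_Y E(X,Y)\cdot T(Y)\tag{1}$$
over $[0,\infty]$, and fix $0<t<1$. On a suitable database with two constants it grounds to
$$x=\tfrac12\,(x^2+y),\qquad y=\tfrac12\,\bigl((1-t)+y^2+tx\bigr).$$
These equations say that $(1-x)^2=1-y$ and $(1-y)^2=t(1-x)$. The least fixpoint therefore has $x=1-t^{1/3}$. We will see that no system of width one computes this function from $t$ and $1-t$.

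**Theorem 1.2.** *For every $N\ge1$ there is a semiring $\mathbf S_N$ with the following properties.*

- *Every system of width at most $N$ over $\mathbf S_N$ converges in the limit.*
- *For every $n>N$ with $n\ne6$, program (1) has a grounding over $\mathbf S_N$ with $n$ atoms that has no least fixpoint, and whose iterates have no supremum.*

Next, consider systems whose coefficients are built from $t$, $1-t$, and nonnegative real constants by addition and multiplication. Such a system *computes* a function $\varphi$ if a fixed component of its least fixpoint over $[0,\infty]$ equals $\varphi(t)$ for all $t\in(0,1)$. For an odd prime $r$, let $\mathrm{ord}_r(2)$ be the least $k\ge1$ such that $r$ divides $2^k-1$.

**Theorem 1.3.** *For every integer $q\ge2$, the least width of a system that computes $t^{1/q}$ is*
$$\max\bigl(\{1\}\cup\{\mathrm{ord}_r(2)\mid r\text{ an odd prime dividing }q\}\bigr).$$

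Thus the cube root needs width 2, the 11th root needs width 10, and the 127th root needs only width 7.

Finally, let $K$ be an ordered field with real closure $R$. Consider systems with nonnegative coefficients in $K$ that have a nonnegative fixpoint over $R$. We call $K$ *$N$-closed* if, for every such system in at most $N$ variables, the least nonnegative fixpoint has all its components in $K$. The valuation-theoretic terms below are reviewed in Sec. 2.2. Define
$$D_N:=2\prod_{k=1}^N(2^k-1).$$

**Theorem 1.4.** *Let $N\ge1$. An ordered field is $N$-closed iff its natural valuation is henselian, its residue field is real closed, and its value group is divisible by $D_N$. The classes of $N$-closed and $(N+1)$-closed fields coincide iff $N=5$.*

The main work is to prove that these conditions suffice. If a least fixpoint lies outside $K$, each of its $N$ components misses $K$ by an amount whose valuation is new. We show that some nonempty set of these valuations is closed under doubling, modulo the value group of $K$. A cycle of $k\le N$ doublings then contradicts divisibility by $2^k-1$.

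### 1.2 Paper organization

Sec. 2 gives the background and the two constructions that we use. Sec. 3 proves an approximation lemma for least fixpoints. Theorem 1.4 is proved in Sec. 4, and Theorems 1.2 and 1.3 in Sec. 5. We discuss earlier work in Sec. 6 and open questions in Sec. 7.

## 2 Semirings and Ordered Fields

### 2.1 Systems of Polynomials

A semiring is *naturally ordered* if the relation $\exists z\,(x+z=y)$ is a partial order. We write it $x\le y$, and order tuples componentwise. In $[0,\infty]$ we set $0\cdot\infty=0$. Monomials with coefficient $0$ are omitted from polynomials. The *dependency graph* of $\mathbf f$ has an edge from $x_j$ to $x_i$ when $x_j$ occurs in $f_i$.

A *prefixpoint* is a tuple $\mathbf z$ with $\mathbf f(\mathbf z)\le\mathbf z$. Over $[0,\infty]$ every system converges in the limit, and the limit $\mathsf{lfp}(\mathbf f)$ is below every prefixpoint.

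Over an ordered field, a system always has nonnegative coefficients, and its (pre)fixpoints are taken to be nonnegative tuples over the real closure $R$. The system is *feasible* if it has a prefixpoint.

We will use Tarski's *transfer principle*: a first-order sentence about ordered fields that is true in $\mathbb R$ is true in every real closed field [4]. It applies to statements about systems once the number of variables and the degree are fixed. For example, a feasible system has a fixpoint $\mathsf{lfp}(\mathbf f)$ over $R$ that is below every prefixpoint.

The next fact is the standard elimination principle for least fixpoints. It holds over $[0,\infty]$, and for feasible systems over $R$.

**Proposition 2.1.** *Let $\boldsymbol\mu=\mathsf{lfp}(\mathbf f)$ and let $U$ be a set of indices. Keep the equations indexed by $U$, and substitute $\mu_j$ for $x_j$ when $j\notin U$. The least fixpoint of the resulting system is $(\mu_i)_{i\in U}$.*

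*Proof.* The tuple $(\mu_i)_{i\in U}$ is a fixpoint of that system, so it is above the least fixpoint $\boldsymbol\nu$. Extending $\boldsymbol\nu$ by the values $\mu_j$, $j\notin U$, gives a prefixpoint of $\mathbf f$, which must be above $\boldsymbol\mu$. ∎

### 2.2 The Natural Valuation

For $x,y\in R$, write $x=O(y)$ if $|x|\le m|y|$ for some positive integer $m$. Write $x=o(y)$ if $m|x|\le|y|$ for all positive integers $m$. These are relations between individual elements, and no limit is involved. In particular, $x=o(0)$ means $x=0$. The elements that are $o(1)$ are called *infinitesimal*.

The *natural valuation* $v$ maps $R\setminus\{0\}$ onto an ordered abelian group. It satisfies $v(xy)=v(x)+v(y)$, and $v(x)\ge v(y)$ iff $x=O(y)$. For a subfield $K$, the *value group* is $\Gamma_K:=v(K\setminus\{0\})$. It is *divisible by $d$* if $d\,\Gamma_K=\Gamma_K$.

An element $x=O(1)$ determines a real number $\bar x$, the supremum of the rationals below it. The numbers $\bar x$ with $x\in K$ form the *residue field* of $K$, a subfield of $\mathbb R$.

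The field $K$ is *henselian* if the following holds for each monic $p\in K[x]$ with coefficients $O(1)$: every simple root of $\bar p$ in the residue field equals $\bar\alpha$ for some root $\alpha\in K$ of $p$.

We need two classical results.

- **Ostrowski's lemma** (see [6]). If $K$ is henselian with residue characteristic $0$, and $L$ is a finite extension, then $[L:K]$ is the product of $|\Gamma_L/\Gamma_K|$ and the degree of the residue field extension.
- **Bang's theorem** [3]. For every $n\ge2$ with $n\ne6$, some prime factor of $2^n-1$ divides no $2^k-1$ with $1\le k<n$.

### 2.3 Examples

**Example 2.2 (Roots).** Let $0<s<1$ in an ordered field. The equation $x=\frac12((1-s)+x^2)$ says $(1-x)^2=s$, so its least solution is $1-\sqrt s$.

The *cycle* $\mathbf C_n(s)$ is the following grounding of program (1):
$$x_i=\tfrac12(x_i^2+x_{i+1})\quad(1\le i<n),\qquad x_n=\tfrac12\bigl((1-s)+x_n^2+sx_1\bigr).$$
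With $u_i=1-x_i$, it becomes $u_i^2=u_{i+1}$ for $i<n$, and $u_n^2=su_1$. Hence $u_1^{2^n}=su_1$. Since $2^n-1$ is odd, there are exactly two solutions over the real closure, and both are nonnegative. One is $(1,\dots,1)$. The other is the least fixpoint, and it has
$$x_1=1-s^{1/(2^n-1)}.\tag{2}$$
For real $s$, this is also the least fixpoint over $[0,\infty]$.

**Example 2.3 (Puiseux series).** Let $F$ be the field of germs of real semialgebraic functions of $t$ as $t\to0^+$. It is the real closure of $\mathbb R(t)$, and series expansion identifies it with the real Puiseux series that are algebraic over $\mathbb R(t)$ [4]. The natural valuation of a series is its leading exponent.

Let $K_N\subseteq F$ consist of the series whose exponents all lie in $\mathbb Z[1/D_N]$. Equivalently, $K_N$ is the union of the fields $F\cap\mathbb R((t^{1/d}))$, where $d$ ranges over the powers of $D_N$. Its real closure is $F$, its residue field is $\mathbb R$, and its value group is $\mathbb Z[1/D_N]$. It is henselian: Hensel's lemma provides the required root in some $\mathbb R((t^{1/d}))$, and that root is algebraic over $\mathbb R(t)$.

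## 3 Approximating a Least Fixpoint from Below

Suppose that we can solve $N-1$ equations. We show that, from any lower bound on a component of an $N$-variable fixpoint, we can cover at least half of the remaining distance. This is a secant version of a known property of Newton's method on monotone systems [7]. By convention, every ordered field is $0$-closed.

**Lemma 3.1.** *Let $K$ be $(N-1)$-closed, let $\mathbf f$ be a feasible system over $K$ in $N$ variables, and let $\boldsymbol\mu=\mathsf{lfp}(\mathbf f)$. If $a\in K$ and $0\le a<\mu_i$, then $v(\mu_i-a)\in\Gamma_K$.*

*Proof.* Write $\rho=\mu_i$. For $0\le x\le\rho$, fix $x_i=x$ in the other $N-1$ equations. The resulting system is feasible, since $(\mu_j)_{j\ne i}$ is a prefixpoint. Let $\mathbf y(x)$ be its least fixpoint, and let $\varphi(x):=f_i(x,\mathbf y(x))$.

The function $\varphi$ is monotone, and $\varphi(\rho)=\rho$ by Proposition 2.1. Also $\varphi(x)>x$ for $x<\rho$, because otherwise $(x,\mathbf y(x))$ would be a prefixpoint of $\mathbf f$ that is not above $\boldsymbol\mu$.

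Set $b:=\varphi(a)\in(a,\rho]$ and $c:=\varphi(b)$. Both lie in $K$, since $K$ is $(N-1)$-closed. We claim that $2b-a-c>0$ and
$$\frac{\rho-a}{2}\ \le\ \frac{(b-a)^2}{2b-a-c}\ \le\ \rho-a.\tag{3}$$
The middle term is in $K$, so the claim implies the lemma. The claim is first-order in $a$ and the coefficients of $\mathbf f$, so it suffices to prove it over $\mathbb R$.

Over $\mathbb R$, the iterates that converge to $\mathbf y(x)$ are polynomials in $x$. Their coefficients are nonnegative and do not decrease from one iteration to the next. By monotone convergence, $\varphi$ is a power series with nonnegative coefficients that converges on $[0,\rho]$.

Let $\psi(x):=\varphi(x)-x$. It is continuous and convex, positive on $[0,\rho)$, and zero at $\rho$. So $-\psi'$ is positive on $[0,\rho)$. It is also concave, since $\varphi'''\ge0$. Hence
$$-\psi'(x)\ge-\psi'(a)\,\frac{\rho-x}{\rho-a}\qquad(a\le x<\rho).$$
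Integrating from $a$ to $\rho$ gives $\psi(a)\ge-\psi'(a)(\rho-a)/2$. Together with convexity, this yields
$$\frac{\psi(a)}{\rho-a}\ \le\ \frac{\psi(a)-\psi(b)}{b-a}\ \le\ -\psi'(a)\ \le\ \frac{2\psi(a)}{\rho-a}.$$
Substituting $\psi(a)=b-a$ and $\psi(b)=c-b$ proves the claim. ∎

## 4 Characterizing the $N$-Closed Fields

We now prove Theorem 1.4, one direction at a time.

### 4.1 The Conditions Are Necessary

A single monotone equation can find any well-separated root. We move the other roots close to $-1$, then multiply by a linear factor that corrects the signs of the coefficients.

**Lemma 4.1.** *Let $K$ be $1$-closed, and let $p\in K[x]$ be monic with coefficients $O(1)$. If $\xi\in\mathbb R$ is a simple root of $\bar p$, then $p$ has a root $\alpha\in K$ with $\bar\alpha=\xi$.*

*Proof.* Take a closed interval around $\xi$, with rational endpoints, that contains no other root of $\bar p$. Then $p$ changes sign on it, so $p$ has a root $\alpha\in R$ with $\bar\alpha=\xi$. We show that $\alpha\in K$.

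Let $d=\deg p$. For rationals $a$ and $\eta>0$ to be chosen, define the polynomial
$$W(x):=\Bigl(x-\frac1d\Bigr)\,\frac{(1+x)^d}{\eta\,p'(a)}\ p\Bigl(a+\frac{\eta x}{1+x}\Bigr)\in K[x].$$
Let $\overline W$ be given by the same formula with $\bar p$ in place of $p$. It is defined for all real $a$ near $\xi$.

For $a=\xi$ and $\eta\to0$, the polynomial $\overline W$ tends to $(x-\frac1d)\,x\,(1+x)^{d-1}$. In this limit the coefficient of $x$ is negative. For $2\le k\le d+1$, the coefficient of $x^k$ is
$$\binom{d-1}{k-2}-\frac1d\binom{d-1}{k-1}>0.$$
Fix a rational $\eta>0$ for which these signs hold at $a=\xi$. Then choose a rational $a<\xi$ so close to $\xi$ that the signs persist, that $\bar p(a)/\bar p'(a)<0$, and that
$$\beta:=\frac{\alpha-a}{\eta-(\alpha-a)}\in\Bigl(0,\frac1d\Bigr).$$
The constant term of $\overline W$ is now positive. The coefficients of $W$ have the same signs as those of $\overline W$.

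Let $-c$ be the linear coefficient of $W$. Then $f(x):=x+W(x)/c$ has nonnegative coefficients in $K$. By Descartes' rule of signs, $W$ has at most two positive roots, so these are $\beta$ and $1/d$. Hence $\beta=\mathsf{lfp}(f)\in K$, and $\alpha=a+\eta\beta/(1+\beta)\in K$. ∎

Now let $K$ be $N$-closed, with $N\ge1$. Lemma 4.1 shows that $K$ is henselian.

If $\xi\in\mathbb R$ is algebraic over the residue field, apply the lemma to a monic lift of its minimal polynomial. This shows that $\xi$ is in the residue field. So that field is algebraically closed in $\mathbb R$, and hence real closed.

Finally, every positive element of $\Gamma_K$ is $v(s)$ for some $s\in K$ with $0<s<1$. By Example 2.2, $K$ contains $\sqrt s$ and $s^{1/(2^k-1)}$ for all $k\le N$. So $\Gamma_K$ is divisible by $D_N$.

### 4.2 The Conditions Are Sufficient

The cycle $\mathbf C_N(t)$ illustrates the argument. Its least fixpoint lies below the point $(1,\dots,1)$, and the gaps $u_i$ have valuations $2^{i-1}/(2^N-1)$. Modulo $\mathbb Z$, doubling permutes these $N$ numbers. We will find the same pattern in any minimal counterexample.

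**Theorem 4.2.** *Let $K$ be an ordered field that is henselian, with real closed residue field and with $\Gamma_K$ divisible by $D_N$. Then $K$ is $N$-closed.*

*Proof.* By induction on $N$, we may assume that $K$ is $(N-1)$-closed. Suppose that $\mathbf f$ is a feasible system over $K$ in $N$ variables, and that $\boldsymbol\mu=\mathsf{lfp}(\mathbf f)\notin K^N$.

Proposition 2.1 and the induction hypothesis have two consequences. First, no $\mu_i$ is in $K$, since otherwise the remaining components would be too. In particular, all $\mu_i$ are positive. Second, the dependency graph is strongly connected. Otherwise a nonempty proper subset of the variables would form a system of its own, with least fixpoint in $K$.

**Projections.** Let $L:=K(\mu_1,\dots,\mu_N)$ and $G:=\Gamma_L/\Gamma_K$. For nonzero $x\in L$, let $[x]\in G$ be the class of $v(x)$.

The residue field of $L$ is a subfield of $\mathbb R$ that is algebraic over the real closed residue field of $K$, so the two are equal. Ostrowski's lemma gives $[L:K]=|G|$.

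Choose $b_g\in L$ with $[b_g]=g$ for each $g\in G$, taking $b_0=1$. In a $K$-linear combination of the $b_g$, the nonzero terms have distinct valuations, so one of them dominates all the others. Hence the $b_g$ are independent, and form a basis of $L$. For the same reason, the $K$-linear projections $\pi_g:L\to Kb_g$ satisfy, for $x\ne0$,
$$\pi_g(x)=\begin{cases}x+o(x)&\text{if }[x]=g,\\ o(x)&\text{otherwise.}\end{cases}\tag{4}$$

Define
$$a_i:=\pi_0(\mu_i)\in K,\qquad u_i:=a_i-\mu_i\ne0,\qquad g_i:=[u_i].$$
Since $\pi_0(u_i)=0$, we have $g_i\ne0$. Lemma 3.1 with $a=0$ gives $[\mu_i]=0$. So $u_i=o(\mu_i)$ and $a_i>0$, by (4). If $u_i<0$, then Lemma 3.1 with $a=a_i$ would give $g_i=0$. Therefore
$$u_i>0\quad\text{and}\quad u_i=o(a_i)\qquad\text{for all }i.$$

For $g\ne0$, define $w^g_i:=\pi_g(u_i)$ and $h^g_i:=w^g_i/u_i$. Then $\mathbf u=\sum_{g\ne0}\mathbf w^g$. By (4), $h^g_i=1+o(1)$ if $g_i=g$, and $h^g_i=o(1)$ otherwise.

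**Taylor expansion.** Let $J$ and $M$ be the Jacobian matrices of $\mathbf f$ at $\mathbf a$ and at $\boldsymbol\mu$, respectively. Define
$$T_{ljk}:=\tfrac12\,\partial_j\partial_kf_l(\mathbf a)\,u_ju_k\ \ge0,\qquad Q_l:=\sum_{j,k}T_{ljk}.$$
The entries of $J$ are in $K$. We have $T_{ljk}=T_{lkj}$, and a nonzero $T_{ljk}$ has class $g_j+g_k$.

Any polynomial $P$ with nonnegative coefficients satisfies $0\le a_j\,\partial_jP(\mathbf a)\le\deg(P)\,P(\mathbf a)$. Thus $u_j\,\partial_jP(\mathbf a)=o(P(\mathbf a))$. Apply this to the partial derivatives of $f_l$. It shows that each Taylor term of $f_l(\mathbf a-\mathbf u)$ of order at least three is $o(Q_l)$. It also shows that $T_{ljk}=o(J_{lk}u_k)$ and $M_{lk}=J_{lk}+o(J_{lk})$. Expanding $f_l$ and $\partial_kf_l$ around $\mathbf a$, we obtain
$$f_l(\boldsymbol\mu)=f_l(\mathbf a)-(J\mathbf u)_l+Q_l+o(Q_l),\tag{5}$$
$$(J_{lk}-M_{lk})\,u_k=2\sum_jT_{ljk}+o(Q_l),\tag{6}$$
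$$T_{ljk}=o(M_{lk}u_k).\tag{7}$$

Since $f_l(\boldsymbol\mu)=a_l-u_l$, equation (5) reads
$$((I-J)\mathbf u)_l=a_l-f_l(\mathbf a)-Q_l+o(Q_l).$$
Apply $\pi_g$ with $g\ne0$. It commutes with $J$ and annihilates $a_l-f_l(\mathbf a)\in K$. By (4),
$$((I-J)\mathbf w^g)_l=-\sum_{j,k:\ g_j+g_k=g}T_{ljk}+o(Q_l).$$
Multiply (6) by $h^g_k$, sum over $k$, and add the result to this equation. We get
$$((I-M)\mathbf w^g)_l=2\sum_{j,k:\ g_k=g}T_{ljk}\ -\sum_{j,k:\ g_j+g_k=g}T_{ljk}\ +\ o(Q_l).\tag{8}$$
Summing (8) over all $g\ne0$ shows that
$$\tfrac12Q_l\ \le\ ((I-M)\mathbf u)_l\ \le\ 3Q_l.\tag{9}$$

We make two claims.

**Claim 1.** There are $y_1,\dots,y_N\ge0$ such that, for every $\mathbf z\in R^N$,
$$\sum_ly_l\,((I-M)\mathbf z)_l=z_1/u_1.\tag{10}$$
They satisfy $\frac13\le\sum_ly_lQ_l\le2$.

**Claim 2.** If $g_j\ne g_k$, then $y_lT_{ljk}=o(1)$ for every $l$.

**The contradiction.** Assume the claims for the moment. For $g\in G$, let
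$$c_g:=\sum_l\ \sum_{j,k:\ g_j=g_k=g}y_lT_{ljk}\ \ge0.$$
Let $E$ be the set of $g$ for which $c_g$ is not infinitesimal. Then $E\subseteq\{g_1,\dots,g_N\}$, so $|E|\le N$ and $0\notin E$. By the claims, $\sum_gc_g=\sum_ly_lQ_l+o(1)$ is not infinitesimal, so $E\ne\emptyset$.

Multiply (8) by $y_l$ and sum over $l$. Using (10) on the left and Claim 2 on the right, we obtain
$$h^g_1=2c_g-\sum_{g':\ 2g'=g}c_{g'}+o(1)\qquad(g\ne0).\tag{11}$$

If $\Gamma_K$ is divisible by $d$, then multiplication by $d$ is injective on $G$. Indeed, if $d\gamma\in\Gamma_K$, then $d\gamma=d\gamma'$ for some $\gamma'\in\Gamma_K$, and $\gamma=\gamma'$ because $\Gamma_L$ is torsion-free.

In particular, doubling is injective on $G$. So for $g\in E$ we have $2g\ne0$, and (11) at $2g$ gives $2c_{2g}\ge c_g+o(1)$. Hence $2g\in E$. Doubling therefore permutes $E$, and any $g\in E$ satisfies $2^kg=g$ for some $1\le k\le N$. But $\Gamma_K$ is divisible by $2^k-1$, so $g=0$. This contradicts $0\notin E$.

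**Proof of Claim 1.** The matrix $M$ is nonnegative. It is irreducible, because $\boldsymbol\mu$ is positive and the dependency graph is strongly connected. By (9), $M\mathbf u\le\mathbf u$.

Suppose that $M\mathbf u=\mathbf u$. Then every $Q_l$ is zero, so $\mathbf f$ is affine. It follows that $\boldsymbol\mu-\mathbf u$ is a fixpoint. It is nonnegative and strictly below $\boldsymbol\mu$, which is impossible. So $M\mathbf u\ne\mathbf u$.

Over $\mathbb R$, an irreducible nonnegative matrix with such a positive vector $\mathbf u$ has spectral radius less than $1$, by the Perron–Frobenius theorem. Then $I-M$ has a nonnegative inverse, and this conclusion transfers to $R$. Let $\mathbf y$ be the first row of the inverse, divided by $u_1$. This gives (10). The bounds follow from (9) and from (10) with $\mathbf z=\mathbf u$.

**Proof of Claim 2.** We adapt the usual energy estimate for a Markov chain. Fix $g\ne0$, write $h_i$ for $h^g_i$, and set $z_i:=u_ih_i^2$. Expanding the square gives the identity
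$$\sum_kM_{lk}u_k\,(h_k-h_l)^2=-((I-M)\mathbf z)_l+2h_l\,((I-M)\mathbf w^g)_l-h_l^2\,((I-M)\mathbf u)_l.$$
The last two terms are $O(Q_l)$, by (8) and (9). Multiply by $y_l$ and sum over $l$. By Claim 1,
$$\sum_{l,k}y_lM_{lk}u_k\,(h_k-h_l)^2=-h_1^2+O(1)=O(1).$$
Each term on the left is nonnegative, and is therefore $O(1)$.

Suppose that $g_k\ne g_l$, and take $g=g_k$. Then $h_k-h_l=1+o(1)$, so $y_lM_{lk}u_k=O(1)$. By (7), $y_lT_{ljk}=o(1)$ for every $j$.

Now let $g_j\ne g_k$. At least one of these two classes differs from $g_l$, and $T_{ljk}$ is symmetric in $j$ and $k$. The claim follows, and with it the theorem. ∎

It remains to prove the last sentence of Theorem 1.4. Since $2^6-1=3^2\cdot7$, the numbers $D_5$ and $D_6$ have the same prime factors. So the $5$-closed and the $6$-closed fields are the same.

If $N\ne5$, Bang's theorem gives a prime that divides $D_{N+1}$ but not $D_N$. The field $K_N$ of Example 2.3 is then $N$-closed but not $(N+1)$-closed.

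## 5 Convergence and Width in $\mathsf{datalog}^\circ$

### 5.1 No Test of Bounded Width

We cannot use $K_N$ directly as a value space, because bounded increasing sequences in a non-archimedean field need not have a supremum. Instead we use functions, ordered pointwise, and restrict only their germs.

**Definition 5.1.** The semiring $\mathbf S_N$ consists of the functions $\varphi:(0,1)\to[0,\infty]$ that, on some interval $(0,\varepsilon)$, are either identically $\infty$, or finite and semialgebraic with germ in $K_N$. The operations are pointwise.

A semialgebraic function has constant sign near $0$, so this set is closed under both operations.

Suppose that $\varphi\le\psi$ pointwise. Let $\chi$ equal $\psi-\varphi$ where $\psi$ is finite, and $\infty$ elsewhere. Then $\chi\in\mathbf S_N$ and $\varphi+\chi=\psi$. So $\mathbf S_N$ is naturally ordered, by the pointwise order.

For a system $\mathbf f$ over $\mathbf S_N$, let $\boldsymbol\mu(t)$ be the least fixpoint over $[0,\infty]$ of its evaluation at $t$. Thus $\boldsymbol\mu$ is the pointwise limit of the iterates.

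**Lemma 5.2.** *If all components of $\boldsymbol\mu$ are in $\mathbf S_N$, then $\mathbf f$ converges in the limit. Otherwise $\mathbf f$ has no least fixpoint over $\mathbf S_N$, and its iterates have no supremum.*

*Proof.* The first statement is immediate. For the second, let $\mathbf z$ be a fixpoint over $\mathbf S_N$. Then $\mathbf z\ge\boldsymbol\mu$ pointwise. Changing $\mathbf z$ at a single point $t_0$ to $\boldsymbol\mu(t_0)$ does not change its germ, and gives another fixpoint. So a least fixpoint would have to equal $\boldsymbol\mu$. The same argument applies to upper bounds of the iterates. ∎

**Lemma 5.3.** *If $\mathbf f$ has width at most $N$, then all components of $\boldsymbol\mu$ are in $\mathbf S_N$.*

*Proof.* By Proposition 2.1, we can treat the strongly connected components in dependency order, substituting the functions already obtained. So assume that $\mathbf f$ has at most $N$ variables.

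On a small interval $(0,\varepsilon)$, each coefficient is of one of three kinds: identically $0$, identically $\infty$, or positive, finite, and semialgebraic. On this interval $\boldsymbol\mu(t)$ is first-order definable from $t$ over $\mathbb R$, with a case distinction for infinite components. So, after shrinking $\varepsilon$, each $\mu_i$ is also of one of the three kinds. Those of the first two kinds are in $\mathbf S_N$.

Let $U$ index the components of the third kind. Substitute the others, which are $0$ or $\infty$, into the equations indexed by $U$. No monomial ends up with coefficient $\infty$, since $\mu_i$ is positive and finite for every $i\in U$. Taking germs of the coefficients, we obtain a system over $K_N$.

The germ of $(\mu_i)_{i\in U}$ is a fixpoint of this system over $F$. Any other fixpoint over $F$ is represented by functions that form a real fixpoint for all small $t$. By Proposition 2.1, it is above $(\mu_i)_{i\in U}$. So the germ of $(\mu_i)_{i\in U}$ is the least fixpoint. Its components lie in $K_N$, by Theorem 4.2 and Example 2.3. ∎

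*Proof of Theorem 1.2.* The first item follows from the two lemmas.

For the second, take the cycle $\mathbf C_n(t)$. Its coefficients are in $\mathbf S_N$, and $\mu_1(t)=1-t^{1/(2^n-1)}$ by (2). If $n>N$ and $n\ne6$, Bang's theorem gives $1/(2^n-1)\notin\mathbb Z[1/D_N]$. So $\mu_1\notin\mathbf S_N$, and Lemma 5.2 applies. ∎

### 5.2 Mutual Recursion Cannot Be Eliminated

*Proof of Theorem 1.3.* Suppose that a system of width $N$ computes $t^{1/q}$. Its coefficients are in $\mathbf S_N$, so Lemma 5.3 gives $1/q\in\mathbb Z[1/D_N]$. Hence $\mathrm{ord}_r(2)\le N$ for every odd prime $r$ dividing $q$.

For the upper bound, we extract one prime root at a time. Suppose that $s$ and $1-s$ are available, with $0<s<1$, and let $r$ be a prime. If $r=2$, set $k=1$ and $d=2$. Otherwise set $k=\mathrm{ord}_r(2)$ and $d=2^k-1$.

Example 2.2 computes $x=1-s^{1/d}$ with $k$ mutually recursive atoms. The one-atom equation $z=1+xz$ then gives $z=s^{-1/d}$. With $e:=d/r$, non-recursive rules compute
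$$u:=s\,z^{d-1}=s^{1/d},\qquad u^e=s^{1/r},\qquad x\,(1+u+\dots+u^{e-1})=1-s^{1/r}.$$
Start from $s=t$ and repeat this for the prime factors of $q$, with multiplicity. The resulting system has the stated width. ∎

The lower bound uses only that the coefficients of each stratum are in $\mathbf S_N$. It therefore still holds if subtraction and division are allowed between strata, as long as the resulting coefficients are defined and nonnegative.

We can also state the hierarchy for provenance. The *provenance series* [10] of a system with coefficients in $\mathbb N[\Sigma]$ are the components of its least fixpoint among the power series in commuting symbols $\Sigma$, with coefficients in $\mathbb N\cup\{\infty\}$.

**Corollary 5.4.** *Let $n\ge2$ with $n\ne6$. Consider the system $x_i=\alpha_i+\beta_ix_i^2+\gamma_ix_{i+1}$, with indices modulo $n$, whose coefficients form a set $\Sigma$ of $3n$ symbols. The provenance series of $x_1$ is not a provenance series of any system over $\mathbb N[\Sigma]$ of width less than $n$.*

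*Proof.* Evaluating the symbols in $[0,\infty]$ commutes with iteration and with increasing limits. Substitute the coefficients of $\mathbf C_n(t)$ for the symbols. A system of width less than $n$ would then compute $1-t^{1/(2^n-1)}$. This function is not in $\mathbf S_{n-1}$, contradicting Lemma 5.3. ∎

### 5.3 Discussion

The semirings $\mathbf S_N$ contain $\mathbb N$, so they count derivations exactly. Any counterexample must do so. This is a short consequence of a theorem of Luttenberger and Schlund [14]: modulo an identity $k=k+1$, where $k\ge1$, every provenance series is given by an expression built from symbols and constants by sum, product, and Kleene star.

**Proposition 5.5.** *Suppose that $\mathbf S$ satisfies $k=k+1$ for some $k\ge1$. If all systems of width one over $\mathbf S$ converge in the limit, then all systems do.*

*Proof.* Given $\mathbf f$, replace its coefficients by distinct symbols. Work with power series over $\mathbb N_k$, the finite quotient of $\mathbb N$ by $k=k+1$.

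Take the expressions for the components of $\mathsf{lfp}(\mathbf f)$. Turn them into a system with one atom per subexpression, using $y=1+ey$ for $e^*$. Let $y_i$ be the atom for the $i$-th component, and add atoms $z_i=f_i(y_1,\dots,y_n)$. This system has width one.

The iterates of $x_i$, of $y_i$, and of $z_i$ are three increasing chains of polynomials with the same supremum. Since $\mathbb N_k$ is finite, each polynomial in one chain is below some polynomial in each of the other two. Evaluation in $\mathbf S$ preserves the natural order, so the three evaluated chains have the same upper bounds.

By hypothesis, the last two chains have suprema $y_i^\infty$ and $z_i^\infty$, with $z_i^\infty=f_i(\mathbf y^\infty)$. Hence $\mathbf y^\infty=\mathbf z^\infty$ is the supremum of the iterates of $\mathbf f$, and it is a fixpoint. ∎

## 6 Related Work

The classification that prompted our question is from Abo Khamis et al. [1]. Later work has sharpened its terminating cases. Im et al. [13] proved a polynomial bound on the number of iterations over $p$-stable semirings, and Frisk et al. [9] reduced it to $(2p+2)n$ for $n$ atoms. Work on non-terminating programs, such as [10, 14], assumes $\omega$-continuity, under which every system converges in the limit.

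For commutative idempotent semirings, the elimination of mutual recursion is the algebraic form of Parikh's theorem, due to Pilling [16] and to Hopkins and Kozen [12]. Luttenberger and Schlund [14] extended it to the identities $k=k+1$. Without commutativity, Gruska [11] classified context-free languages by the number of mutually dependent nonterminals. We know of no earlier lower bound on width in the commutative setting when size and degree are unrestricted.

Etessami and Yannakakis [8] and Esparza, Kiefer, and Luttenberger [7] study monotone systems over the reals. Chains of quadratic equations that produce nested square roots are standard hard instances in that literature. Our system $\mathbf C_n$ closes such a chain into a cycle.

The closest result to Theorem 4.2 is due to Banderier and Drmota [2]. They show that the critical exponents of context-free generating functions are dyadic, which excludes $1/3$. Their coefficients increase with a single parameter, and the exponent is taken at the dominant singularity. We allow some coefficients to grow while others shrink, as $t$ and $1-t$ do. Odd denominators then appear, and our theorem determines which primes can appear at each width.

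Mossel and Peres [15] use a pushdown automaton to turn a coin of bias $t$ into one of bias $\sqrt t$. Their model requires almost sure termination, which ours does not. They also use Pólya's device of multiplying a polynomial so that its coefficients become positive, and Lemma 4.1 is in that spirit. Fields that have a henselian valuation with real closed residue field are known as *almost real closed* [5].

## 7 Conclusions

Termination of all $\mathsf{datalog}^\circ$ programs over a semiring can be tested on one linear equation. For convergence in the limit, no bounded amount of mutual recursion suffices. The obstruction is arithmetic: a cycle of $k$ quadratic rules extracts a root of order $2^k-1$, and $N$ mutually recursive atoms introduce no primes into the denominators of exponents other than those dividing $D_N$.

Two questions remain. First, we have not separated width five from width six over general semirings, or for provenance series. Theorem 1.4 shows that ordered fields cannot provide such a separation. Second, $\mathbf S_N$ fails because a supremum is missing. We do not know whether a test of bounded width exists for semirings in which every increasing sequence has a supremum, but the operations need not preserve it.

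## References

[1] M. Abo Khamis, H. Q. Ngo, R. Pichler, D. Suciu, and Y. R. Wang. Convergence of Datalog over (pre-) semirings. *PODS* 2022. Full version: arXiv:2105.14435.

[2] C. Banderier and M. Drmota. Formulae and asymptotics for coefficients of algebraic functions. *Combinatorics, Probability and Computing* 24 (2015).

[3] A. S. Bang. Taltheoretiske undersøgelser. *Tidsskrift for Mathematik* (5) 4 (1886).

[4] S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd ed., Chapters 2 and 3. Springer, 2006.

[5] F. Delon and R. Farré. Some model theory for almost real closed fields. *J. Symbolic Logic* 61 (1996).

[6] A. J. Engler and A. Prestel. *Valued Fields*. Springer, 2005.

[7] J. Esparza, S. Kiefer, and M. Luttenberger. Computing the least fixed point of positive polynomial systems. *SIAM J. Comput.* 39 (2010).

[8] K. Etessami and M. Yannakakis. Recursive Markov chains, stochastic grammars, and monotone systems of nonlinear equations. *J. ACM* 56 (2009).

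[9] S. Frisk, S. Im, P. Koutris, B. Moseley, H. Ngo, K. Pruhs, and H. Zhao. Optimal convergence of iterative methods for Datalog°. arXiv:2610.04062, 2026.

[10] T. J. Green, G. Karvounarakis, and V. Tannen. Provenance semirings. *PODS* 2007.

[11] J. Gruska. Some classifications of context-free languages. *Information and Control* 14 (1969).

[12] M. W. Hopkins and D. Kozen. Parikh's theorem in commutative Kleene algebra. *LICS* 1999.

[13] S. Im, B. Moseley, H. Q. Ngo, and K. Pruhs. Polynomial time convergence of the iterative evaluation of Datalog° programs. arXiv:2312.14063, 2023.

[14] M. Luttenberger and M. Schlund. An extension of Parikh's theorem beyond idempotence. arXiv:1112.2864, 2011.

[15] E. Mossel and Y. Peres. New coins from old: computing with unknown bias. *Combinatorica* 25 (2005).

[16] D. L. Pilling. Commutative regular equations and Parikh's theorem. *J. London Math. Soc.* (2) 6 (1973).
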